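# WORST-CASE ITERATION BOUNDS FOR PATH-FOLLOWING METHODS ON HILBERT POLYTOPES WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how errors in the data affect the cost of computing the analytic center of $P=\{x\mid Ax=b,\ x\ge0\}$ along the central path of the first phase problem. Let $A=[H,H]$, where $H$ is the Hilbert matrix of order $m$ with condition number $\kappa$, and let $b=H\bar z$ with $\bar z\in[1,2]^m$. We allow worst-case relative errors of size $\delta\le1/2$ in $A$ and $b$, and put $K=\max\{1,\delta\kappa\}$. For each $\varepsilon>0$, the following holds for $K\le e^{c(\varepsilon)m}$, up to factors polynomial in $m$. Suitable errors force $K^{1/2-\varepsilon}$ steps on every feasible method that moves along line segments in a prescribed wide neighborhood of the central path. Conversely, $K^{1/2+\varepsilon}$ iterations suffice for all errors, unless $\bar z$ lies in a set of measure at most $1/m$. For the test problem of Wang, Dai and Xu, in which $\bar z=(1,\dots,1)^T$, we prove the upper bound $K^{1+\varepsilon}$. For that problem and $\delta=e^{-\alpha m}$, the worst case changes from exponential to polynomial at $\alpha=4\ln(1+\sqrt2)$.

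*Mathematics subject classification:* 65K05, 90C51, 90C60.

*Key words:* Analytic center, Ill-conditioning, Hilbert matrix, Data errors, Central path, Lower bound.

## 1. Introduction

The analytic center of a polytope $P=\{x\in R^n\mid Ax=b,\ x\ge0\}$ with a positive point is the maximizer of $\sum_j\ln x_j$ over $P$. For an ill-conditioned $A\in R^{m\times n}$ and inexact data, Wang, Dai and Xu [13] proposed to compute it by following the central path of

$$\min\ e^Ty\quad\text{s.t.}\quad Ax+y=b,\quad x\ge0,\ y\ge0, \tag{1.1}$$

where $e$ is the vector of ones. The motivation is that $[A,I]$ is well conditioned after its rows are balanced. Their method first finds a centered point. It then runs the Mizuno–Todd–Ye (MTY) algorithm [11], which needs $O(\sqrt{n+m})$ iterations to halve the duality gap and whose iterates converge to the analytic center [9]. They tested the method on

$$A=[H,H],\qquad b=H\bar z,\qquad H=\Big(\frac1{i+j-1}\Big)_{m\times m}, \tag{1.2}$$

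with $\bar z=e$, and needed between 11 and 24 iterations for $10\le m\le500$.

A bound on the duality gap does not say when an iterate is near the center. One may hope that the good conditioning of $[A,I]$ also gives a bound for this task, with little or no dependence on the condition number $\kappa$ of $H$. We will show that this is false under worst-case errors, already for (1.2). The cost is a *power* of the product of the error level and $\kappa$.

Let the entries of $A$ and $b$ have relative errors at most $\delta\le1/2$, and let $K=\max\{1,\delta\kappa\}$. Fix $\varepsilon>0$ and suppose that $K\le e^{c(\varepsilon)m}$. Omitting factors polynomial in $m$, we prove the following.

1. For every $\bar z\in[1,2]^m$ and every wide neighborhood, some errors force $K^{1/2-\varepsilon}$ straight steps inside that neighborhood before an iterate is close to the perturbed polytope. This polytope is bounded and has a positive point, and the constraint matrix of (1.1) has condition number less than 7.
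2. For all $\bar z\in[1,2]^m$ outside a set of measure at most $1/m$, the path-following method of [2] needs at most $K^{1/2+\varepsilon}$ iterations, whatever the errors are. So the exponent $1/2$ is exact for these $\bar z$. Some exceptional set is necessary.
3. For $\bar z=e$, the same method needs at most $K^{1+\varepsilon}$ iterations. Here we only locate the exponent in $[1/2,1]$.

The closest earlier result is the exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [1]. It has been extended to all self-concordant barriers [3] and to Markov decision processes [14]. These works construct hard problems with freely chosen data. Here the data must stay within $\delta$ of a given problem, and the worst case is bounded from both sides as a function of $\delta$.

On the positive side, the bound of Vavasis and Ye [12] is logarithmic in a condition measure of the actual constraint matrix. This measure is not controlled by $\kappa$ and $\delta$. Random errors are known to be benign [8]. The errors that we construct are adversarial and may have very long binary expansions, so we make no claim about rounding errors.

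In Section 2 we fix the setting and introduce the quantity that governs the complexity, namely the largest number of zeros in a nonnegative approximate solution. In Section 3 we prove lower and upper bounds in terms of this quantity for a class of positive matrices. Section 4 estimates it for Hilbert matrices and contains the main theorem. Section 5 gives some concluding remarks, and two longer proofs are placed in the appendices.

## 2. Formulation

In Sections 2 and 3, $m\ge2$ and $H\in R^{m\times m}$ is any nonsingular matrix with entries in $[\frac1{2m},1]$. We take $\bar z\in[1,2]^m$, $A=[H,H]$ and $b=H\bar z$, so that $\frac12\le b_i\le2m$. The norm $\|\cdot\|$ is Euclidean, $e_i$ is a unit vector, and $B_S$ consists of the columns of $B$ indexed by $S$. Arithmetic is exact.

**Definition 2.1.** Let $0<\delta\le\frac12$. A pair $(\tilde A,\tilde b)$ is a *$\delta$-perturbation* if $|\tilde A-A|\le\delta A$ and $|\tilde b-b|\le\delta b$ entrywise.

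**Definition 2.2.** For $\delta>0$, let $\nu(\delta)$ be the largest number of zero entries in a vector $z\ge0$ with $\|Hz-b\|\le\delta$.

For a $\delta$-perturbation, denote $N=3m$, $M=[\tilde A,I]$, $u=(x,y)$, and

$$\tilde P=\{x\ge0\mid\tilde Ax=\tilde b\},\qquad Q=\{u\ge0\mid Mu=\tilde b\}.$$

The perturbed problem (1.1) minimizes $e^Ty$ over $Q$. We write $\mathrm{opt}$ for its optimal value. Its dual maximizes $\tilde b^Tw$ subject to $s=(0,e)-M^Tw\ge0$. Both problems have positive feasible points, because $\tilde b>0$ and $\tilde A>0$. Every column of $M$ has sum at least $\frac14$, and hence

$$e^Tu\le4e^T\tilde b\le12m^2\qquad(u\in Q). \tag{2.1}$$

The *gap* of a feasible pair is $u^Ts=e^Ty-\tilde b^Tw$. It is affine on segments of feasible pairs. For $\gamma,\beta\in(0,1)$, the wide and narrow neighborhoods of the central path are

$$\mathcal N_{-\infty}(\gamma)=\{(u,s)\text{ feasible}\mid us\ge\gamma\mu e\},\qquad \mathcal N_2(\beta)=\{(u,s)>0\text{ feasible}\mid\|us-\mu e\|\le\beta\mu\},$$

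where $\mu=u^Ts/N$ and the product $us$ is componentwise.

**Definition 2.3.** A *$\gamma$-path* is a polygonal path with at least one segment which is contained in $\mathcal N_{-\infty}(\gamma)$, starts at a pair with gap at least 1, and ends at a pair whose $x$-part is within $\ell_\infty$-distance $\gamma/(25m^2)$ of $\tilde P$.

The last condition holds in particular when the $x$-part is this close to the analytic center of $\tilde P$. The predictor and corrector segments of the feasible MTY algorithm lie in $\mathcal N_{-\infty}(\frac12)$.

Following [2], we use the *max central path*

$$\varphi_i(g)=\max\{u_i\mid u\in Q,\ e^Ty\le\mathrm{opt}+g\},\qquad g\ge0.$$

These functions are nonnegative, nondecreasing and concave. The next lemma is a form of the obstruction used in [1, 2].

**Lemma 2.1.**

1. *If $(u,s)\in\mathcal N_{-\infty}(\gamma)$ has gap $g>0$, then $\frac\gamma{2N}\varphi_i(g)\le u_i\le\varphi_i(g)$ for all $i$.*
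2. *Let $0<g_1<g_2<g_3$, and suppose that for some $i$*

$$\varphi_i(g_1)+\frac{g_2}{g_3}\varphi_i(g_3)<\frac\gamma{2N}\varphi_i(g_2). \tag{2.2}$$

*Then no segment in $\mathcal N_{-\infty}(\gamma)$ contains both a pair with gap $g_1$ and a pair with gap $g_3$.*

*Proof.* 1. The upper bound follows from weak duality. Let $u'$ attain $\varphi_i(g)$. The dual objective value of $s$ is at least $\mathrm{opt}-g$, so $u'_is_i\le u'^Ts\le2g$. Since $u_is_i\ge\gamma g/N$, the lower bound follows.

2. Such a segment would contain a pair with gap $g_2$. It is a convex combination of the other two pairs, with weight $(g_2-g_1)/(g_3-g_1)\le g_2/g_3$ on the one with gap $g_3$. Applying item 1 to all three pairs contradicts (2.2). $\square$

For upper bounds we use the following result, which is [2, Theorem 1.4] with $\beta=\frac16$ and final gap zero.

**Lemma 2.2** ([2]). *Let $0<\eta\le1$. Suppose that for each $i$ some continuous piecewise linear function with at most $p$ pieces lies between $\eta\varphi_i$ and $\varphi_i$ on $[0,\infty)$. Then, from any point of $\mathcal N_2(\frac16)$, the subspace layered least squares (SLLS) interior point method finds a strictly complementary optimal pair $(u,s)$ in $O(N^{3/2}p\ln(N/\eta))$ iterations. It also returns $v$ in the range of $M^T$ with $\|u_Bv_B-e\|\le\frac16$, where $B$ is the support of $u$.*

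The last inequality says that the Newton decrement of $-\sum_{j\in B}\ln u_j$ on the optimal face is at most $\frac16$. From this output, Newton's method converges quadratically to the analytic center of that face. The face is $\tilde P\times\{0\}$ whenever $\tilde P\ne\emptyset$.

We will also use an approximate version of Carathéodory's theorem.

**Lemma 2.3.** *Suppose that a matrix $B$ has at most $k$ singular values larger than $\tau$, and let $x\ge0$. Then there is $x^0\ge0$ with at most $k$ nonzero entries such that $e^Tx^0\le e^Tx$ and $\|B(x^0-x)\|\le2\tau e^Tx$.*

*Proof.* Obtain $\hat B$ from $B$ by replacing the singular values that are at most $\tau$ by zero. Let $x^0$ be a basic optimal solution of $\min\{e^T\xi\mid\hat B\xi=\hat Bx,\ \xi\ge0\}$. It has at most $k$ nonzero entries, and $B(x^0-x)=(B-\hat B)(x^0-x)$. $\square$

## 3. The Iteration Bounds and Their Analysis

The example in [1] doubles the number of turns of the central path at each stage. In our setting each constraint uses up one zero of an approximate solution, while variables are plentiful. We therefore need a stage that multiplies the number of turns by a large factor $q$ with only two constraints. Amenta and Ziegler [4] obtained a similar multiplication for shadows of polytopes, by deformed products of polygons. For Lemma 2.1 the turns must also occur at widely separated scales.

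Let $r\ge1$, let $q\ge2$ be even, and let $R>1$. Put $a_i=q^{r-i}$. Let $\Delta$ be the set of even integers in $[-q,q]$, let $\Delta_{+1}$ consist of the multiples of 4 in $\Delta$, and let $\Delta_{-1}=\Delta\setminus\Delta_{+1}$.

We use nonnegative variables $\xi_0$, $\xi_*$, and $\xi_{i,d}$ for $1\le i\le r$, $d\in\Delta$. With the abbreviations

$$p_{0,+1}=\xi_0,\qquad p_{0,-1}=1,\qquad p_{i,\sigma}=\sum_{d\in\Delta_\sigma}\xi_{i,d}\quad(i\ge1),$$

consider the system

$$\sum_{d\in\Delta}R^{a_i(\sigma d-1)}\xi_{i,d}\le p_{i-1,\sigma}\quad(1\le i\le r,\ \sigma=\pm1),\qquad\xi_*\le p_{r,+1}. \tag{3.1}$$

It has the form $G\xi\le f$ with $f\ge0$, and it has $2r+1$ rows and $r(q+1)+2$ variables. Let $F(g)$ be the maximum of $\xi_*$ subject to (3.1) and $\xi_0\le g$.

**Lemma 3.1.** *There are at least $q^r/2-1$ triples $g_1<g_2<g_3$ in $[R^{-2q^r},R^{2q^r}]$, with pairwise disjoint intervals $(g_1,g_3)$, such that*

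$$F(g_1)+\frac{g_2}{g_3}F(g_3)\le2(2q+2)^rR^{-4}F(g_2),\qquad F(g_2)>0.$$

*Proof.* For $|\tau|\le q^r$ define

$$D_0(\tau)=\tau,\qquad D_i(\tau)=a_i-\operatorname{dist}\big(D_{i-1}(\tau),\,4a_i\mathbb Z\big).$$

Then $|D_i|\le a_i$. So $D_{i-1}/a_i$ lies between two consecutive elements of $\Delta$, one from each of $\Delta_{+1}$ and $\Delta_{-1}$. Consequently, for $\sigma=\pm1$,

$$\max_{d\in\Delta_\sigma}\ \min_{\sigma'=\pm1}\big[\sigma'D_{i-1}-a_i(\sigma'd-1)\big]=\max_{d\in\Delta_\sigma}\big[a_i-|D_{i-1}-a_id|\big]=\sigma D_i. \tag{3.2}$$

If $\xi_0\le R^{2\tau}$, then (3.1), (3.2) and induction give $p_{i,\sigma}\le(q+1)^iR^{\tau+\sigma D_i}$.

Conversely, take $\xi_0=R^{2\tau}$. For each $i$ and $\sigma$, choose a maximizer $d$ in (3.2) and put $\xi_{i,d}=2^{-i}R^{\tau+\sigma D_i}$. Set the other $\xi_{i,d}$ to zero. Each of the two nonzero terms in a constraint of stage $i$ is then at most half of the right-hand side. Hence

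$$2^{-r}R^{\tau+D_r(\tau)}\le F(R^{2\tau})\le(q+1)^rR^{\tau+D_r(\tau)}. \tag{3.3}$$

Whenever $D_{i-1}$ passes once between $-a_{i-1}$ and $a_{i-1}$, the function $D_i$ passes $q$ times between $-a_i$ and $a_i$. Thus $D_r$ has $q^r$ linear pieces of length 2, with slopes alternating between $1$ and $-1$. It has at least $q^r/2-1$ interior local maximizers, spaced 4 apart.

For each such maximizer $\tau$, take $(g_1,g_2,g_3)=(R^{2\tau-4},R^{2\tau},R^{2\tau+4})$. The exponent in (3.3) is smaller by 4 at $\tau-2$ than at $\tau$, and it is the same at $\tau+2$ as at $\tau$. This gives the inequality. $\square$

We now hide (3.1) in the errors.

**Theorem 3.1.** *Let $0<\delta\le\frac12$ and $0<\gamma<1$. Let $r\ge1$ and let $q\ge2$ be even, with*

$$2r+2\le\nu(\delta/3),\qquad r(q+3)+5\le m.$$

*Then there is a $\delta$-perturbation such that $\tilde P$ is bounded and has a positive point, and every $\gamma$-path has at least $q^r/2$ segments.*

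*Proof.* **Construction.** Choose $R$ with $2(2q+2)^rR^{-4}<\gamma/(2N)$, and put $g_0=R^{-2q^r}$.

Take a vector attaining $\nu(\delta/3)$. Keep $2r+2$ of its zeros, with index set $J\cup\{j'\}$ where $|J|=2r+1$, and increase the other entries slightly. We obtain $z\ge0$ which is positive exactly on the remaining index set $S$ and satisfies $\|Hz-b\|<\delta/2$. Hence $|Hz-b|<\delta b$. Also $e^Tz\ge(Hz)_1\ge\frac14$, so $z_k\ge\frac1{4m}$ for some $k\in S$.

Since $|S|\ge r(q+1)+3$, we can assign distinct indices in $S\setminus\{k\}$ to the variables of (3.1). Let $j_0$ and $j_*$ be the indices of $\xi_0$ and $\xi_*$. Extend $G$ by zero columns to a matrix with $m$ columns, and index its rows by $J$.

For each of the finitely many values $g$ in Lemma 3.1, fix a vector $\xi(g)\in R^m$ which attains $F(g)$ and vanishes outside the assigned indices. Choose $\theta>0$ such that $\theta\xi(g)\le z$ for all of them, and put

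$$a=\theta^{-1}e_{j_0}+g_0e_k.$$

Let $\rho^T$ be row $j'$ of $H^{-1}$. It is nonzero and orthogonal to a positive column of $H$, so its smallest entry $\rho_l$ is negative. For $\zeta>0$ define

$$\tilde A=\big[H,\ H+\zeta H_JG-\zeta^2e_la^T\big],\qquad\tilde b=Hz+\zeta\theta H_Jf+\zeta^3\tilde Ae.$$

For small $\zeta$ this is a $\delta$-perturbation, and $\tilde P$ is bounded by (2.1). Write $x=(x',x'')+\zeta^3e$. The constraints of $Q$ become $x',x''\ge-\zeta^3e$, $y\ge0$, and

$$H(x'+x''-z)+\zeta H_J(Gx''-\theta f)-\zeta^2(a^Tx'')e_l+y=0. \tag{3.4}$$

**The limit $\zeta\to0$.** Suppose that $0\le x''\le z$ and $Gx''\le\theta f$. Then we get a feasible point by setting

$$x'_S=z_S-x''_S,\qquad x'_J=\zeta(\theta f-Gx''),\qquad x'_{j'}=0,\qquad y=\zeta^2(a^Tx'')e_l. \tag{3.5}$$

The choice $x''=0$ gives a positive point of $\tilde P$. In particular $\mathrm{opt}=0$.

Conversely, fix $g\ge0$ and consider feasible points with $e^Ty\le\zeta^2g$. By (2.1) they are bounded uniformly in $\zeta$. Multiply (3.4) by $H^{-1}$. The rows in $J$ and the row $j'$ give

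$$(x'+x'')_J+\zeta(Gx''-\theta f)=O(\zeta^2),$$

$$(x'+x'')_{j'}+\zeta^2|\rho_l|\,a^Tx''=-\rho^Ty\le\zeta^2|\rho_l|\,g.$$

Since $x'+x''\ge-2\zeta^3e$, every limit point of $x''$ as $\zeta\to0$ satisfies

$$x''\ge0,\qquad Gx''\le\theta f,\qquad a^Tx''\le g. \tag{3.6}$$

For each $g$ in Lemma 3.1, use (3.6) together with (3.5) for $x''=\theta\xi(g)$. This gives

$$\varphi_{m+j_*}(\zeta^2g)\to\theta F(g). \tag{3.7}$$

Next use (3.6) with $g=0$, and (3.5) with $x''=e_k/(4m)$. This gives

$$\varphi_{m+k}(0)\to0,\qquad\varphi_{m+k}(\zeta^2g_0)\ge\frac1{4m}. \tag{3.8}$$

**Counting segments.** Fix $\zeta$ sufficiently small, with $\zeta^2/g_0\le1$. By (3.7) and the choice of $R$, every triple $(\zeta^2g_1,\zeta^2g_2,\zeta^2g_3)$ from Lemma 3.1 satisfies (2.2).

By (3.8) and Lemma 2.1, a pair in $\mathcal N_{-\infty}(\gamma)$ with gap at least $\zeta^2g_0$ has $x_{m+k}\ge\gamma/(24m^2)$. On $\tilde P$ this coordinate is at most $\varphi_{m+k}(0)$. So the distance of such a pair from $\tilde P$ exceeds $\gamma/(25m^2)$.

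A $\gamma$-path therefore runs from a gap at least $\zeta^2/g_0$ to a gap below $\zeta^2g_0$. By Lemma 2.1, each interval $(\zeta^2g_1,\zeta^2g_3)$ contains the gap of one of its interior vertices. There are at least $q^r/2-1$ such intervals, and they are disjoint. $\square$

**Remark 3.1.** The initial gap 1 may be replaced by any positive number fixed before $\zeta$. The theorem also survives the row balancing in [13]. Balancing amounts to giving the $y_i$ weights in $[\frac1{3m},1]$. By concavity, this multiplies the functions in (3.7)–(3.8) by factors in $[1,3m]$, which a larger $R$ absorbs.

For the upper bound, we compare $Q$ with a polytope that has few equations. Approximating the max central path and applying Lemma 2.2 is the approach of [2, 7]. The point here is that the number of equations is controlled by $\nu$, uniformly over all errors.

**Theorem 3.2.** *Let $0<\delta\le\frac12$ and $\nu=\nu(50m^3\delta)$. For every $\delta$-perturbation and every starting point in $\mathcal N_2(\frac16)$, the SLLS method returns the output described in Lemma 2.2 in*

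$$O\left(m^{3/2}\ln\frac m\delta\cdot\binom{3m+3}{\lfloor\nu/2\rfloor+1}\right)$$

*iterations.*

*Proof.* Let $u^*=(x^*,y^*)$ and $s^*$ be optimal. Then $e^Ty-\mathrm{opt}=u^Ts^*$ on $Q$. Put $S=\{j\le2m\mid x^*_j\ge\delta\}$, so that $s^*_S=0$. Let $m-t$ be the number of singular values of $\tilde A_S$ that are larger than $\delta$.

**We first show that $t\le\nu$.** The point $x=\frac{1-\delta}{1+\delta}(\bar z,0)$ satisfies $0\le\tilde b-\tilde Ax\le4\delta b$. Hence $\|y^*\|\le\mathrm{opt}\le8m^2\delta$.

Apply Lemma 2.3 to $\tilde A_S$ and $x^*_S$, and extend the resulting vector $x^0$ by zeros. It has at most $m-t$ nonzero entries. The columns of $A$ have norm at most $\sqrt m$, and those of $M$ have norm at most $\frac32\sqrt m$. By (2.1),

$$\begin{aligned}\|Ax^0-b\|&\le\|(A-\tilde A)x^0\|+\|\tilde A_S(x^0_S-x^*_S)\|+\|\tilde A_{S^c}x^*_{S^c}\|+\|y^*\|+\|\tilde b-b\|\\&\le\big(12m^{5/2}+24m^2+3m^{3/2}+8m^2+2m^{3/2}\big)\delta\le50m^3\delta.\end{aligned}$$

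The sum $z$ of the two halves of $x^0$ satisfies $Hz=Ax^0$ and has at least $t$ zeros. Thus $t\le\nu$.

**Next we relax $Q$.** Let the columns of $Y\in R^{m\times t}$ be an orthonormal basis for the orthogonal complement of the first $m-t$ left singular vectors of $\tilde A_S$. Define

$$\psi_i(g)=\max\{u_i\mid u\ge0,\ Y^T(Mu-\tilde b)=0,\ e^Tu\le12m^2,\ u^Ts^*\le g\}. \tag{3.9}$$

By (2.1) we have $\varphi_i\le\psi_i$.

Let $u$ be feasible in (3.9). The residual $\tilde b-Mu=M(u^*-u)$ is orthogonal to $Y$ and has norm at most $36m^3$. It therefore equals $Mh$ for some $h$ supported on $S$ with $\|h\|\le36m^3/\delta$. Put $\eta=\delta^2/(72m^3)$ and

$$\hat u=(1-\eta)u^*+\eta(u+h).$$

Then $M\hat u=\tilde b$ and $\hat u^Ts^*\le g$. Since $u^*_j\ge\delta$ and $\eta|h_j|\le\delta/2$ on $S$, we also have $\hat u\ge\eta u$. It follows that

$$\eta\varphi_i\le\eta\psi_i\le\varphi_i.$$

**Finally we count the pieces of $\psi_i$.** By duality, $\psi_i(g)$ is the minimum of $\tilde b^TYw+12m^2\alpha_1+g\alpha_2$ over

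$$\{(w,\alpha_1,\alpha_2)\in R^{t+2}\mid M^TYw+\alpha_1e+\alpha_2s^*\ge e_i,\ \alpha_1\ge0,\ \alpha_2\ge0\}.$$

This polyhedron is full-dimensional and independent of $g$. It is pointed, because $M^TY$ has full column rank. So $\psi_i$ has at most as many pieces as the polyhedron has vertices.

One further inequality makes the polyhedron bounded while keeping these vertices, and leaves at most $N+3$ facets. By McMullen's upper bound theorem [10], a $d$-dimensional polytope with at most $n$ facets has at most $2\binom n{\lfloor d/2\rfloor}$ vertices. Hence $\eta\psi_i$ has at most $2\binom{3m+3}{\lfloor\nu/2\rfloor+1}$ pieces, and Lemma 2.2 applies. $\square$

Both theorems have the leading term $(m/\nu)^{\nu/2}$, up to factors $m^{O(1)}e^{O(\nu)}$ and $\ln(1/\delta)$. The two error levels at which $\nu$ is evaluated differ only by the factor $150m^3$.

## 4. Results for Hilbert Matrices

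From now on $H$ is the Hilbert matrix and $\kappa=\|H\|\|H^{-1}\|$. We have $1\le\|H\|\le\pi$ (see [6]). Hence every $\delta$-perturbation satisfies $\|\tilde A\|\le\frac32\sqrt2\,\pi$, and the condition number of $[\tilde A,I]$ is at most $(1+\|\tilde A\|^2)^{1/2}<7$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $H^{-1}$, and denote

$$L(t)=t\ln(m/t),\qquad L(0)=0.$$

The constants implied in Lemmas 4.1 and 4.3 are absolute.

**Lemma 4.1.** *We have $\ln\kappa=4m\ln(1+\sqrt2)+O(\ln m)$. For integers $0\le k\le m/200$,*

$$\ln(\kappa/\lambda_{k+1})=L(k)+O(k+\ln m).$$

The first formula is classical. Both are proved in Appendix A. Lemma 2.3, applied to $H$ and $\bar z$ with $\tau=1/\lambda_{k+1}$, gives

$$\nu(4m/\lambda_{k+1})\ge k+1. \tag{4.1}$$

For most $\bar z$ this estimate is nearly sharp.

**Lemma 4.2.** *There is a set $E_m\subset[1,2]^m$ of Lebesgue measure at most $1/m$ with the following property. If $\bar z\notin E_m$, $\delta>0$, and $0\le k<t\le\nu(\delta)$ are integers, then*

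$$\delta\lambda_{k+1}\ge\tfrac12(4m^2)^{-t/(t-k)}.$$

*Proof.* For an index set $J$ of size $t$, let $B$ consist of the rows of $H^{-1}$ in $J$. Let $V_{J,k}$ be the $t\times(t-k)$ matrix of left singular vectors for the $t-k$ smallest singular values of $B$. These values are at most $\lambda_{k+1}$. If $z_J=0$, then $\bar z_J=BH(\bar z-z)$, and therefore

$$\|V_{J,k}^T\bar z_J\|\le\lambda_{k+1}\|Hz-b\|.$$

Let $E_m$ be the set of $\bar z$ for which $\|V_{J,k}^T\bar z_J\|\le\frac12(4m^2)^{-t/(t-k)}$ for some $J$ and $k<t=|J|$. It remains to bound its measure.

By the Cauchy–Binet formula, some maximal minor of $V_{J,k}$ has absolute value at least $2^{-t/2}$. Integrating first over the corresponding $t-k$ coordinates, we see that the pair $(J,k)$ contributes measure at most $2^{t/2}(4m^2)^{-t}$. Finally,

$$\sum_{t\ge1}t\,m^t\,2^{t/2}(4m^2)^{-t}\le\frac1m\sum_{t\ge1}t\Big(\frac{\sqrt2}4\Big)^t<\frac1m.\qquad\square$$

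The particular vector $\bar z=e$ needs a different argument, which is given in Appendix B.

**Lemma 4.3.** *If $z\in R^m$ has at least $t$ zero entries, where $5\le t\le m/200$, then*

$$\ln\big(\kappa\|H(z-e)\|\big)\ge\tfrac12L(t)-O(t+\ln m).$$

We can now prove the main result.

**Theorem 4.1.** *For every $\varepsilon\in(0,\frac12)$ there are $c,C>0$ with the following property. Let $m\ge2$, $\bar z\in[1,2]^m$ and $0<\delta\le\frac12$, and suppose that $K=\max\{1,\delta\kappa\}\le e^{cm}$.*

1. *For every $\gamma\in(0,1)$ there is a $\delta$-perturbation of (1.2) such that $\tilde P$ is bounded and has a positive point, and every $\gamma$-path has at least $m^{-C}K^{1/2-\varepsilon}$ segments.*
2. *If $\bar z\notin E_m$, then for every $\delta$-perturbation the SLLS method, started in $\mathcal N_2(\frac16)$, returns the output described in Lemma 2.2 within $m^CK^{1/2+\varepsilon}$ iterations.*
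3. *If $\bar z=e$, the conclusion of item 2 holds with $m^CK^{1+\varepsilon}$ iterations.*

*Proof.* Choose $\varepsilon'\in(0,\frac1{10}]$ small in terms of $\varepsilon$. Since $L(t)\ge t\ln(1/c)$ for $t\le cm$, we can choose $c\le1/200$ so that each term $O(t)$ below is at most $\varepsilon'L(t)$ in this range. Terms $O(\ln m)$ may now depend on $\varepsilon$.

If $K=1$, item 1 holds for the unperturbed data. In items 2 and 3 we may increase $\delta$ to $K/\kappa$. So we assume that $K=\delta\kappa$, which gives $\ln(1/\delta)=O(m)$. Bounded values of $m$ are then covered by a large $C$, using Theorem 3.2. We may therefore assume that $m$ is large, and in particular that

$$L(\lfloor cm\rfloor)\ge4cm\ge4\ln K. \tag{4.2}$$

**Item 1.** For a large constant $C_1$, let $k$ be the largest integer in $[0,cm]$ with

$$(1+\varepsilon')L(k)\le\ln K-C_1\ln m.$$

If there is no such integer, or if $k<3$, then $K=m^{O(1)}$ and the unperturbed data suffice.

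Otherwise $k<\lfloor cm\rfloor$ by (4.2). Since $L(k+1)-L(k)\le\ln m$, maximality gives

$$L(k)\ge\frac{\ln K}{1+\varepsilon'}-O(\ln m).$$

By Lemma 4.1 and the choice of $C_1$, we have $\kappa/\lambda_{k+1}\le K/(12m)$. Hence $\nu(\delta/3)\ge k+1$ by (4.1).

Put $r=\lfloor(k-1)/2\rfloor$, and let $q$ be the largest even integer with $r(q+3)+5\le m$. Then $q\ge(m-5)/r-5\ge m/k$. Theorem 3.1 gives the lower bound

$$\frac{q^r}2\ge\frac12\Big(\frac mk\Big)^{k/2-1}\ge\frac{e^{L(k)/2}}{2m}\ge m^{-C}K^{1/2-\varepsilon}.$$

**Items 2 and 3.** Put $\nu=\nu(50m^3\delta)$ and $t=\min\{\nu,\lfloor cm\rfloor\}$. Let $a=1$ in item 2 and $a=2$ in item 3. We claim that

$$(1-2\varepsilon')L(t)\le a\ln K+O(\ln m). \tag{4.3}$$

This is clear for $t<5$. For $t\ge5$ and $\bar z=e$, it follows from Lemma 4.3.

For $t\ge5$ and $\bar z\notin E_m$, take $k=\lfloor(1-\varepsilon')t\rfloor$. Then $t/(t-k)\le1/\varepsilon'$, so Lemma 4.2 gives $\ln(\kappa/\lambda_{k+1})\le\ln K+O(\ln m)$. Since $L(k)\ge(1-\varepsilon')L(t)-\ln m$, Lemma 4.1 yields (4.3).

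For large $m$, (4.2) and (4.3) exclude $t=\lfloor cm\rfloor$. So $t=\nu$. The inequality $\binom nj\le(en/j)^j$ now gives

$$\ln\binom{3m+3}{\lfloor\nu/2\rfloor+1}\le\frac12L(t)+O(t+\ln m)\le\frac{\frac12+\varepsilon'}{1-2\varepsilon'}\,a\ln K+O(\ln m).$$

For small $\varepsilon'$ the coefficient of $\ln K$ is at most $a/2+\varepsilon$. Theorem 3.2 completes the proof. $\square$

For the test problem of [13], the restriction on $K$ can be removed at the price of unspecified exponents.

**Corollary 4.1.** *Let $\bar z=e$. There are absolute constants $c',C'>0$ such that, for all $m\ge2$ and $0<\delta\le\frac12$, items 1 and 3 of Theorem 4.1 hold with the bounds $m^{-C'}K^{c'}$ and $(mK)^{C'}$ respectively.*

*In particular, let $\delta=e^{-\alpha m}$ with $\alpha>0$ fixed and $m\to\infty$. If $\alpha<4\ln(1+\sqrt2)$, the lower bound is $e^{\Omega(m)}$. If $\alpha\ge4\ln(1+\sqrt2)$, the upper bound is $m^{O(1)}$.*

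*Proof.* Use Theorem 4.1 with $\varepsilon=\frac14$. Only the case $K>e^{cm}$ remains. Item 1, applied at the smaller error level $e^{cm}/\kappa$, gives $m^{-C}e^{cm/4}$ segments. This suffices because $\ln K\le\ln\kappa=O(m)$. Theorem 3.2 gives $m^{O(1)}8^m\le(mK)^{C'}$ iterations. The last two statements follow from the formula for $\ln\kappa$. $\square$

**Remark 4.1.** Item 2 fails for some $\bar z$, even if $\frac12+\varepsilon$ is replaced by any fixed exponent. In the notation of Appendix A, let $h$ be the multiple of $H^{-1}e_{j_0}$ with $h_{j_0}=\frac32$. Thus

$$h_j=\frac32(-1)^{j-j_0}\,\frac{\beta_j}{\beta_*}\cdot\frac{2j_0-1}{j+j_0-1},\qquad\|Hh\|=O(m/\kappa).$$

For large $m$, (A.2) and $\beta_j\le\beta_*$ show that $h\le2e$. They also show that $h_j\ge1$ when $j-j_0$ is even and lies in $[0,\sqrt m/10]$. Put $\bar z_j=h_j$ at these indices and $\bar z_j=2$ elsewhere. Then $\bar z-h\ge0$ has at least $\sqrt m/20$ zeros. Theorem 3.1 gives $e^{\Omega(\sqrt m\ln m)}$ segments at an error level with $K=O(m)$.

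## 5. Conclusions

We have bounded from both sides the effect of worst-case errors on path following for the Hilbert polytopes (1.2). The first phase problem has a constraint matrix with bounded condition number. Nevertheless, for most $\bar z$ and for $K\le e^{c(\varepsilon)m}$, the worst-case number of steps needed to approach the analytic center lies between $K^{1/2-\varepsilon}$ and $K^{1/2+\varepsilon}$, up to polynomial factors. Hence the bounds of [13] for reducing the duality gap cannot be turned into bounds for approaching the center that are polynomial in $m$ and $\ln\kappa$ and hold for all errors of a given size. The lower bound concerns feasible polygonal paths in a wide neighborhood, and does not restrict other algorithms.

For $\bar z=e$ we have not determined the exponent within $[\frac12,1]$. The factor two is lost in Appendix B, where only zeros with indices of one parity are used. A version of Lemma 4.3 with $L(t)$ in place of $\frac12L(t)$ would give the exponent $\frac12$ in this case too.

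## Appendix A. Proof of Lemma 4.1

*Proof.* The second formula is immediate for $k=0$, so we may assume that $m\ge200$. The classical formula for the inverse (see [6]) can be written as

$$H^{-1}=DHD,\qquad D=\operatorname{diag}\big((-1)^j\beta_j\big),\qquad\beta_j=\frac{(m+j-1)!}{(j-1)!^2\,(m-j)!}. \tag{A.1}$$

Since $\beta_{j+1}/\beta_j=m^2/j^2-1$, the largest weight is $\beta_*=\beta_{j_0}$, where $j_0=\lceil m/\sqrt2\rceil$.

The function $\ln(x^{-2}-1)$ vanishes at $1/\sqrt2$. Its derivative $-2/(x-x^3)$ is at most $-5$ on $(0,1)$ and at least $-12$ on $[\frac12,\frac9{10}]$. Put $d=|j-j_0|$ and sum the logarithms of the ratios. We find that $\ln(\beta_j/\beta_*)$ is at most $-5d(d-1)/(2m)$ for all $j$, and at least $-6d(d+1)/m$ for $\frac m2\le j\le\frac{9m}{10}$. Hence

$$\beta_j\le2\beta_*e^{-2d^2/m}\quad(1\le j\le m),\qquad\beta_j\ge\beta_*e^{-12d^2/m}\quad\Big(\frac m2\le j\le\frac{9m}{10}\Big). \tag{A.2}$$

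By (A.1) and $1\le\|H\|\le\pi$,

$$\frac{\beta_*^2}{2m}\le\kappa\le\pi^2\beta_*^2. \tag{A.3}$$

Stirling's formula gives $\ln\beta_*=2m\ln(1+\sqrt2)+O(\ln m)$, which proves the first formula.

Now let $1\le k\le m/200$. Put $t_j=j-\frac12$, so that $H_{ij}=1/(t_i+t_j)$.

**Upper bound on $\lambda_{k+1}$.** We use a rational low rank approximation of the kind studied in [5]. With $\rho_j=(t_j-t_{j_0})/(t_j+t_{j_0})$, we have

$$H_{ij}(1-\rho_i^k\rho_j^k)=\frac{2t_{j_0}}{(t_i+t_{j_0})(t_j+t_{j_0})}\sum_{l=0}^{k-1}\rho_i^l\rho_j^l.$$

This matrix has rank at most $k$. Since $|\rho_j|\le2d/m$, (A.1) and (A.2) give

$$\lambda_{k+1}\le\pi\max_j\beta_j^2\rho_j^{2k}\le4\pi\beta_*^2\max_{d\ge0}e^{-4d^2/m}\Big(\frac{2d}m\Big)^{2k}\le4\pi\beta_*^2\Big(\frac km\Big)^k.$$

**Lower bound on $\lambda_{k+1}$.** Let $h=\lceil\sqrt{m/k}\,\rceil$ and $I=\{j_0,j_0+h,\dots,j_0+kh\}$. Then $kh\le2\sqrt{km}\le m/7$, so $\beta_j\ge\beta_*e^{-48k}$ on $I$ by (A.2).

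Let $B$ be the principal submatrix of $H$ on $I$. For $i=j_0+lh$ we have

$$\prod_{j\in I\setminus\{i\}}|t_i-t_j|=h^k\,l!\,(k-l)!\ge\Big(\frac{hk}{2e}\Big)^k.$$

Cauchy's determinant formula therefore gives

$$(B^{-1})_{ii}=2t_i\prod_{j\in I\setminus\{i\}}\Big(\frac{t_i+t_j}{t_i-t_j}\Big)^2\le2m\Big(\frac{16e^2m}k\Big)^k.$$

The smallest eigenvalue of $B$ is at least $1/\operatorname{tr}B^{-1}$. By (A.1) and eigenvalue interlacing,

$$\lambda_{k+1}\ge\frac{\beta_*^2e^{-96k}}{2m^2}\Big(\frac k{16e^2m}\Big)^k.$$

The two bounds and (A.3) prove the second formula. $\square$

## Appendix B. Proof of Lemma 4.3

*Proof.* Put $k=\lfloor(t-1)/4\rfloor\ge1$. Among the indices of the zeros of $z$, choose a set $J$ of $2k+1$ indices of the same parity. Let $h=H(z-e)$. By (A.1) we have $z-e=DHDh$, and hence

$$\frac1{\beta_j}=\pm\sum_{i=1}^m\frac{(Dh)_i}{i+j-1}\qquad(j\in J), \tag{B.1}$$

with the same sign for all $j\in J$.

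Let $I=\{j_0+1,\dots,j_0+2k\}$. For $0<v<m+1$ define

$$p(v)=\prod_{i\in I}(v+i-1),\qquad\chi_0(v)=\frac{\Gamma(v)\Gamma(m+1-v)}{\prod_{i=1}^m(v+i-1)},\qquad\chi=p\chi_0.$$

Then $\chi_0(j)=1/\beta_j$. We estimate from both sides the divided difference $\chi[J]$, which has order $2k$.

**Upper estimate.** The function $p(v)/(v+i-1)$ differs from $p(1-i)/(v+i-1)$ by a polynomial of degree $2k-1$. So (B.1) gives

$$|\chi[J]|\le\|h\|_1\max_i\frac{\beta_i\,|p(1-i)|}{\prod_{j\in J}(i+j-1)}.$$

With $d=|i-j_0|$, we have

$$e^{-d^2/m}|p(1-i)|\le e^{-d^2/m}(d+2k)^{2k}\le\max\big\{e^{-d^2/m}(2d)^{2k},\ (4k)^{2k}\big\}\le(2km)^k.$$

We also have

$$\frac{e^{-d^2/m}}{\prod_{j\in J}(i+j-1)}\le\Big(\frac{25}m\Big)^{2k}.$$

Indeed, if $i\ge m/2$, every factor in the denominator is at least $m/2$. If $i<m/2$, then $d\ge m/5$, the denominator is at least $(2k)!$, and $(m/25)^{2k}/(2k)!\le e^{m/25}$.

Combining these estimates with (A.2), we get

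$$|\chi[J]|\le2\beta_*\|h\|_1\Big(\frac{1250k}m\Big)^k. \tag{B.2}$$

**Lower estimate.** For some $v\in[1,m]$ we have $\chi[J]=\chi^{(2k)}(v)/(2k)!$.

Let $X_1$ and $X_2$ be gamma random variables with unit scale and shapes $v$ and $m+1-v$. Let $Z_i$, for $i\in\{1,\dots,m\}\setminus I$, be standard exponential variables. Take all of them independent, and put

$$X=\ln X_1-\ln X_2-\sum_{i\notin I}\frac{Z_i}{v+i-1}.$$

For $\theta$ near zero, $\chi(v+\theta)=\chi(v)\,\mathbb E\,e^{\theta X}$. Thus, if $X'$ is an independent copy of $X$,

$$\chi^{(2k)}(v)=\chi(v)\,\mathbb EX^{2k}\ge4^{-k}\chi(v)\,\mathbb E(X-X')^{2k}.$$

The variable $X-X'$ is a sum of independent symmetric variables. So every term in the multinomial expansion of its $2k$-th power has nonnegative expectation. Keep only the products of $k$ distinct squares $(Z_i-Z_i')^2/(v+i-1)^2$. Each such product has coefficient $(2k)!/2^k$, and each square has expectation at least $2/(2m)^2$. Hence

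$$\chi[J]\ge\chi(v)\binom{m-2k}k(4m)^{-2k}\ge\chi(v)\Big(\frac m{2k}\Big)^k(4m)^{-2k}.$$

On $[1,m]$ we have $p\ge(m/2)^{2k}$ and $|(\ln\chi_0)'|=O(\ln m)$. Since $\chi_0\ge1/\beta_*$ at the integers, it follows that $\chi_0(v)\ge m^{-O(1)}/\beta_*$. Therefore

$$\chi[J]\ge\frac{m^{-O(1)}}{\beta_*}\Big(\frac m{128k}\Big)^k. \tag{B.3}$$

By (B.2), (B.3) and (A.3),

$$\kappa\|h\|\ge m^{-O(1)}\Big(\frac m{400k}\Big)^{2k}.$$

Since $k\le t$ and $2k\ge t/2-2$, the lemma follows. $\square$
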